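\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\Hs}{\mathbb{H}}
\newcommand{\SE}{\mathsf{SE}}
\newcommand{\bo}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\newtheorem{Th}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\title{Gait modeling for the perturbed Coulomb regime:\\
inertial corrections for generic friction coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Slow walking and crawling are usually modeled kinematically: inertia is dropped, and the body velocity is found from a balance of friction forces. For viscous friction, the resulting error is known to first order in the inertia-friction ratio $\eps$. That theory does not apply to feet that stick, slip, and leave the ground. We determine the leading error for Coulomb friction. We assume that shape and normal loads are prescribed piecewise analytic functions of time, and that the loaded contacts resist every rigid motion of the body. The results hold for every such gait and almost every vector of friction coefficients.

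There are exactly two regimes. If the force balance is ever indeterminate, then this happens at finitely many instants, the body velocity crosses each of them along a parabola, and the integrated velocity error is asymptotic to an explicit positive multiple of $\sqrt\eps$. Otherwise that error is $\bo(\eps)$, and we compute the order $\eps$ term of the net displacement, including the skid after each abrupt change of contacts. In both regimes, an explicit first-order model has error $\bo(\eps^2)$ away from finitely many instants. For planar walkers with isotropic friction, a geometric condition on the supporting feet guarantees the second regime. The square-root law and the first-order model extend to all coercive, convex, tame friction laws, provided an applied load is also chosen generically.
\end{abstract}

\tableofcontents

\section{Introduction}

This paper concerns animals and robots that move by pushing against dry ground. When they move slowly they are commonly described by \emph{kinematic} models, in which shape and its rate of change determine the body velocity. \citet{zhao2022} found that such models predict multi-legged locomotion even when the feet slip, and \citet{wu2023} built a fast simulator on the same premise. No gait is infinitely slow, so one would like to know how large the error of a kinematic model is, and which terms correct it.

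For linear viscous drag this is understood. Let $\eps$ be the ratio of inertial to frictional forces. The kinematic model is then the viscous connection \citep{kelly1996}, and it perturbs to an attracting slow manifold \citep{eldering2016}. \citet{kvalheim2019} computed the order $\eps$ correction in this \emph{perturbed Stokes regime} and used its form to select regressors for data-driven gait models. They left hybrid systems and non-viscous dissipation for future work. Legged locomotion has both features.

The viscous theory rests on normal hyperbolicity \citep{fenichel1979}, which Coulomb friction does not provide. The force is set-valued at a stuck foot, and at a slipping foot it does not grow with slip speed. The kinematic velocity need not be unique \citep[\S1.2]{wu2023}, and it can jump while the gait varies smoothly.

We develop the corresponding theory for small positive $\eps$ and dry friction, which we call the \emph{perturbed Coulomb regime}. Shape and normal loads are prescribed and piecewise analytic, and the loaded contacts must resist every rigid motion. The number of feet and the pattern of sticking and slipping are arbitrary. Call an instant at which the force balance has more than one solution a \emph{tie}. For every such gait and almost every choice of friction coefficients, we prove the following.
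\begin{enumerate}
\item There are finitely many ties. At each one the kinematic velocity jumps by some $\Delta$, and the slope of the kinematic dissipated power drops by some $\gamma>0$. The true velocity makes the same jump with a mean delay asymptotic to
\[
\frac23\sqrt{\frac{2\eps\langle\I\Delta,\Delta\rangle}{\gamma}},
\]
where $\I$ is the locked inertia. Nothing else contributes at order $\sqrt\eps$ (Thm.~\ref{th:sqrt}).
\item Away from finitely many instants, the first-order formula of \citet{kvalheim2019} holds with error $\bo(\eps^2)$, once their inverse drag tensor is replaced by an explicit mobility tensor. If there are no ties, the order $\eps$ term of the net displacement is the integral of this correction plus one skid for each switching time (Thm.~\ref{th:first}).
\item A planar walker with isotropic friction has no ties if, whenever it must slip, some triangle of supporting feet is changing its angles and no supporting foot is at stationary distance from all the others (Thm.~\ref{th:three}).
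\end{enumerate}

Our substitute for normal hyperbolicity comes from the concavity of the minimal dissipated power as a function of the friction coefficients. We show that the maximal function of its Laplacian controls the rate of attraction to the kinematic velocity. Consequently, at any time, the coefficients for which this rate is below $h$ have measure $\bo(h)$. Tame geometry turns this estimate into a description of the singular instants along a whole gait.

The closest earlier result on dry friction is that of \citet{gidoni2021}, who prove convergence to the quasi-static motion as inertia vanishes for systems that include elastic crawlers. \citet{gidoni2023} study limit cycles of rectilinear crawlers with prescribed shape at fixed inertia. To our knowledge, neither the sharp rate nor the correction terms were known for general multi-contact gaits. The minimum power principle behind the kinematic model is classical \citep{peshkin1989,murphey2006}. Our equation is also related to singularly perturbed gradient flows, whose limits are studied for nonconvex energies by \citet{zanini2007}, \citet{agostiniani2017} and \citet{agostiniani2026}. Generic quadratic growth for a single tame optimization problem is due to \citet{bolte2011} and \citet{drusvyatskiy2016}. A gait is a path of such problems, and it cannot always avoid the degenerate ones.

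\section{Background}\label{sec:background}

Let $G$ be a matrix Lie group of body positions, and fix an inner product on its Lie algebra $\g$. A gait is prescribed on $[0,T]$, with \emph{switching times} $0=s_0<\dots<s_J=T$. All data are given separately on each closed piece $[s_{j-1},s_j]$, so they may jump at switching times. The body velocity $\xi$, body momentum $p$ and position $g$ satisfy
\begin{equation}\label{eq:motion}
p=\I(t)\big(\xi+a(t)\big),\qquad
\eps\big(\dot p-\ad^*_\xi p\big)\in-\partial R_\mu(t,\xi),\qquad
\dot g=g\xi .
\end{equation}
Here $\I$ is the locked inertia tensor, $a=A_{\rm mech}(r)\dot r$ is the mechanical connection evaluated along the shape trajectory $r(t)$, and $\partial$ is the convex subdifferential in $\xi$. The momentum is required to be absolutely continuous on $[0,T]$, so there are no impulsive contact forces. The dissipation potential is
\[
R_\mu(t,\xi)=\mu\cdot\Phi(t,\xi)=\sum_{i=1}^n\mu_i\Phi_i(t,\xi),
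\]
with coefficients $\mu$ in an open set $P\subset(0,\infty)^n$. For quadratic $R_\mu$, \eqref{eq:motion} is the system of \citet[App.~A]{kvalheim2019} with prescribed shape.

We call a set or function \emph{tame} if it is definable in a fixed o-minimal structure on the real field \citep{dries1996,dries1998}. For instance, anything built from semialgebraic functions and functions analytic on compact intervals is tame. We make the following assumptions on each closed piece.
\begin{enumerate}
\item[(A1)] $\I$ and $a$ are smooth, and $\I$ is symmetric positive definite. Each $\Phi_i$ is continuous, tame, and convex in $\xi$.
\item[(A2)] $R_\mu(t,\xi)\to\infty$ as $|\xi|\to\infty$, for each $t$ and each $\mu\in P$.
\item[(A3)] For each ball in $\g$ there is a $C$ such that, for all $t$ and all $\xi,\xi'$ in the ball,
\[
|\xi-\xi'|^2\le C\Big(|\Phi(t,\xi)-\Phi(t,\xi')|^2+\sum_i d_i\Big),
\]
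where $d_i=\Phi_i(t,\xi)+\Phi_i(t,\xi')-2\Phi_i\big(t,\tfrac{\xi+\xi'}2\big)\ge0$.
\end{enumerate}
Assumption (A3) is automatic in the two classes of interest.

\paragraph{(D) Dry friction.} Here $P=(0,\infty)^n$ and
\[
\Phi_i=|v_i|,\qquad v_i=L_i(t)\xi+b_i(t),\qquad \bigcap_i\ker L_i(t)=\{0\}\ \text{ for all }t,
\]
where the norms are Euclidean and $L_i,b_i$ are analytic on each closed piece. The vector $v_i$ is the slip velocity of contact $i$ multiplied by its normal load. It vanishes for a foot in the air, and elliptical anisotropy can be absorbed into $L_i$ and $b_i$. For a planar walker, the kernel condition says that two distinct points always carry load. It gives (A2), and it gives (A3) upon summing the identity
\[
|v_i-v_i'|^2=\big(|v_i|-|v_i'|\big)^2+\big(|v_i|+|v_i'|+|v_i+v_i'|\big)\,d_i .
\]

\paragraph{(L) Any convex law under an applied load.} Here (A1) and (A2) hold, and the list $\Phi$ includes the coordinate functions of $\xi$ and their negatives. Their coefficients describe a constant wrench in the body frame, such as a ground slope when $G$ is a translation group. The other $\Phi_i$ are unrestricted, and (A3) is immediate.

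\paragraph{The kinematic model.} Setting $\eps=0$ in \eqref{eq:motion} gives $\xi\in K(t)$, where
\[
K(t)=\operatorname*{argmin}_\xi R_\mu(t,\xi),\qquad m(t)=\min_\xi R_\mu(t,\xi).
\]
In class (D), $m$ is the dissipated power. Where $K(t)$ is a single point we call it $\xi_0(t)$, and we put $p_0=\I(\xi_0+a)$ and $\dot g_0=g_0\xi_0$. A \emph{tie} is a time, other than a switching time, at which $K(t)$ is not a single point.

Throughout, $(\xi_\eps,g_\eps)$ is any family of solutions of \eqref{eq:motion} such that $\xi_\eps(0)$ converges as $\eps\to0$, with $g_\eps(0)=g_0(0)=\mathrm{id}$. The exceptional sets of coefficients below do not depend on this family.

\section{Reduced-Order Models in the Perturbed Coulomb Regime}

\subsection{The square-root law}

\begin{Th}\label{th:sqrt}
Assume (A1)--(A3). For almost every $\mu\in P$ the following hold.
\begin{enumerate}
\item[(a)] There are finitely many ties $t_k$. At each, the limits $\xi_0(t_k^\pm)$ exist and $K(t_k)$ is the segment joining them. The left and right derivatives of $m$ exist at $t_k$, and
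\[
\gamma_k:=\dot m_-(t_k)-\dot m_+(t_k)>0 .
\]
\item[(b)] Put $\Delta_k=\xi_0(t_k^+)-\xi_0(t_k^-)$ and $\theta_k=\sqrt{2\langle\I(t_k)\Delta_k,\Delta_k\rangle/\gamma_k}$. As $\eps\to0$,
\[
\xi_\eps(t_k+\sqrt\eps\,s)\to\xi_0(t_k^-)+(s/\theta_k)^2\Delta_k
\quad\text{uniformly for }0\le s\le\theta_k .
\]
\item[(c)] The errors of the kinematic model are
\begin{align}
\int_0^T|\xi_\eps-\xi_0|\,dt&=\tfrac23\sqrt\eps\,\sum_k\theta_k|\Delta_k|+o(\sqrt\eps),\label{eq:L1}\\
g_\eps(T)g_0(T)^{-1}&=\exp\Big(-\tfrac23\sqrt\eps\,\sum_k\theta_k\Ad_{g_0(t_k)}\Delta_k+o(\sqrt\eps)\Big).\label{eq:disp}
\end{align}
\end{enumerate}
\end{Th}

\begin{Rem}
No transversality is assumed: the segment structure and the inequality $\gamma_k>0$ are conclusions. The friction law enters the delay only through $\Delta_k$ and $\gamma_k$. For dry friction both can be read from records of body velocity and dissipated power in a very slow execution of the gait.
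\end{Rem}

\subsection{The first-order model}

In class (D), let $Z=\{i:v_i=0\}$ be the set of stuck or unloaded contacts at $\xi_0(t)$. Let $W=\bigcap_{i\in Z}\ker L_i$ be the space of velocity changes that keep them so. Define
\[
\Hs=\sum_{i\notin Z}\frac{\mu_i}{|v_i|}\,L_i^*\Pi_iL_i,
\]
where $\Pi_i$ is the projection orthogonal to $v_i$. The \emph{mobility} $\M(t)\colon\g^*\to\g$ is defined by
\begin{equation}\label{eq:mobility}
\M f\in W,\qquad \langle\Hs\M f-f,\eta\rangle=0\quad\text{for all }\eta\in W .
\end{equation}
In class (L), $\M(t)$ is the derivative of $\xi_0(t)$ with respect to the applied wrench.

At a switching time $s_j$ with $j<J$, let $z_j$ solve the frozen equation
\begin{equation}\label{eq:frozen}
\I(s_j^+)\,z_j'\in-\partial R_\mu(s_j^+,z_j).
\end{equation}
The initial values are $z_0(0)=\lim\xi_\eps(0)$ and, for $j\ge1$, the velocity determined by conservation of momentum, $\I(s_j^+)(z_j(0)+a(s_j^+))=p_0(s_j^-)$. The \emph{skid} at $s_j$ is
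\[
\Lambda_j=\int_0^\infty\big(z_j(s)-\xi_0(s_j^+)\big)\,ds .
\]

\begin{Th}\label{th:first}
Assume (A1) and either (D) or (L). For almost every $\mu\in P$ the following hold.
\begin{enumerate}
\item[(a)] There is a finite set $E\subset[0,T]$ off which $\M$ is well defined. Uniformly on compact subsets of $[0,T]\setminus E$,
\begin{equation}\label{eq:first}
\xi_\eps=\xi_0+\eps\xi_1+\bo(\eps^2),\qquad
\xi_1=-\M\big(\dot p_0-\ad^*_{\xi_0}p_0\big).
\end{equation}
\item[(b)] In class (D), suppose that there are no ties. Then $\int_0^T|\xi_\eps-\xi_0|\,dt=\bo(\eps)$, the function $\xi_1$ is integrable, the skids are finite, and
\[
g_\eps(T)g_0(T)^{-1}=\exp\Big(\eps\int_0^T\Ad_{g_0}\xi_1\,dt+\eps\sum_{j<J}\Ad_{g_0(s_j)}\Lambda_j+o(\eps)\Big).
\]
\end{enumerate}
\end{Th}

\begin{Rem}
Eqn.~\eqref{eq:L1} and part (b) give a dichotomy for dry friction with generic coefficients. The integrated error is either of exact order $\sqrt\eps$ or $\bo(\eps)$. In the absence of ties, transitions between sticking and slipping produce no intermediate powers or logarithms.
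\end{Rem}

\subsection{Consequences for the choice of regressors}

Suppose in class (D) that the foot positions and loads are functions of shape. Then $\xi_0=\mathcal A(r,\dot r)$, and both $\mathcal A$ and $\M$ are positively homogeneous of degree one in $\dot r$. Wherever $\mathcal A$ is differentiable, \eqref{eq:first} takes the form
\[
\xi_\eps=\mathcal A(r,\dot r)+\eps\,\mathcal B(r,\dot r)\,\ddot r+\eps\,\mathcal G(r,\dot r)+\bo(\eps^2),
\]
with $\mathcal B$ and $\mathcal G$ homogeneous of degrees one and three in $\dot r$. In the perturbed Stokes regime these degrees are zero and two. A model of net displacement also needs terms attached to events: one of order $\eps$ for each switch, and one of order $\sqrt\eps$ for each tie.

\section{Comparison of the Two Regimes}

\subsection{Modeling a crawler}\label{sec:crawler}

Consider two equal masses on a line at prescribed distance $\ell(t)$, carrying normal loads $N_1(t)$ and $N_2(t)$. Let $\xi$ be the velocity of their center of mass. Then $\I=1$, $a=0$, and
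\[
R_\mu=\mu_1N_1|\xi-\dot\ell/2|+\mu_2N_2|\xi+\dot\ell/2| .
\]
The foot with the better grip sticks. A simple zero of $q=\mu_2N_2-\mu_1N_1$ at which $\dot\ell\ne0$ is a tie, with $\Delta=-\operatorname{sgn}(\dot q)\dot\ell$ and $\gamma=|\dot q\dot\ell|$. Such ties persist on an open set of coefficients, so the order $\sqrt\eps$ is attained.

Suppose now that the loads are functions of $\ell$, that $q$ has a single, simple zero $\ell_*$, and that $\ell$ goes out and back, crossing $\ell_*$ transversally at $t_1$ and $t_2$. The kinematic displacement is zero, as in the scallop theorem \citep{purcell1977}. The two jumps have the same sign, and for generic coefficients \eqref{eq:disp} gives the displacement
\[
\tfrac23\operatorname{sgn}\big(q'(\ell_*)\big)\sqrt{\frac{2\eps}{|q'(\ell_*)|}}\,\big(|\dot\ell(t_1)|+|\dot\ell(t_2)|\big)+o(\sqrt\eps).
\]
That inertia lets a crawler with one degree of freedom advance is known \citep{wagner2013}. Here it does so at order $\sqrt\eps$, whereas with viscous drag the displacement is $\bo(\eps)$.

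\subsection{Modeling a planar walker}

Let $G=\SE(2)$ and $\xi=(\xi_{xy},\omega)$. Foot $i$ has position $x_i(t)$ in the body frame and normal load $N_i(t)\ge0$, both analytic on each closed piece. Its slip velocity is $u_i=\xi_{xy}+\omega x_i^\perp+\dot x_i$, and $\Phi_i=N_i|u_i|$. A foot is \emph{loaded} if $N_i>0$. \citet{wu2023} observe that three contacts appear to suffice for momentum to be ignored. The next theorem gives a quantitative version of this observation.

\begin{Th}\label{th:three}
Consider such a walker, with two distinct points loaded at all times. Suppose that at all but finitely many times one of the following holds.
\begin{enumerate}
\item[(i)] Some body velocity makes every loaded foot stick.
\item[(ii)] Three loaded feet form a nondegenerate triangle in which some angle has nonzero rate of change, and no loaded foot $j$ satisfies $\frac{d}{dt}|x_i-x_j|^2=0$ for every loaded foot $i$.
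\end{enumerate}
Then for almost every $\mu$ there are no ties, and the conclusions of Thm.~\ref{th:first}(b) hold.
\end{Th}

\subsection{Discussion}

Under dry friction, $\eps$ is proportional to the square of the frequency at which a given gait is played. Stride length therefore departs from its kinematic value linearly in frequency if there are ties, unless their contributions in \eqref{eq:disp} cancel. Without ties the departure is at most quadratic.

The restriction to almost every $\mu$ cannot be removed. In \S\ref{sec:crawler} take $\dot\ell=2$, so that $\eps\dot\xi=-q$ while $|\xi|<1$. If $q\equiv0$, every constant in $[-1,1]$ is a solution for every $\eps$, and no kinematic model exists. If $q=(t-t_*)^3$, the crossing takes a time of order $\eps^{1/4}$. For a particular $\mu$, such as equal coefficients on all feet, it suffices to check the conclusions of Prop.~\ref{prop:structure} and Lemma~\ref{lem:regular}, since the dynamical estimates use genericity only through them.

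The model has limitations. Shape and normal loads do not respond to the motion, whereas \citet{kvalheim2019} allow feedback into the shape dynamics. Static and sliding friction coefficients are equal, and there are no flight phases or impacts.

\section{Conclusion}

For prescribed piecewise analytic gaits whose contacts resist every rigid motion, and for generic friction coefficients, we have found the leading inertial correction to kinematic locomotion with dry friction and changing contacts. It consists of square-root delays when there are ties, and otherwise of a first-order drift together with skids. Extending these formulas to loads and shapes that react to the motion remains open.

\appendix

\section{Appendix A --- Structure of the Kinematic Model}

We work on one closed piece and display the dependence of $m$, $K$ and $\xi_0$ on $\mu$. It suffices to consider $\mu$ in an open ball $P_0$, of radius $\rho_0$, whose concentric closed ball $P_1$ of radius $2\rho_0$ lies in $P$, because countably many such balls cover $P$. The letters $c,C$ denote positive constants that may change from line to line.

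By (A2), convexity and compactness, there is a $\varrho$ with
\begin{equation}\label{eq:coercive}
R_\mu(t,\xi)\ge R_\mu(t,0)+1\qquad\text{for all }t,\ \mu\in P_1,\ |\xi|\ge\varrho .
\end{equation}
Hence $m$ is continuous and $K$ has compact graph. Let $\xi_0(t,\mu)$ be the point of least norm in $K(t,\mu)$, and define the \emph{growth rate}
\[
\kappa(t,\mu)=\inf_{0<|\xi-\xi_0|\le1}\frac{R_\mu(t,\xi)-m(t,\mu)}{|\xi-\xi_0|^2}.
\]
It is bounded, and it vanishes if $K$ is not a point. By convexity,
\begin{equation}\label{eq:growth}
R_\mu(t,\xi)-m(t,\mu)\ge c\,\kappa(t,\mu)\,|\xi-\xi_0|^2
\end{equation}
for $\xi$ in any fixed ball, with $c$ depending on the ball.

\subsection{The growth rate is rarely small}

\begin{Lem}\label{lem:weak}
(a) There is a $C$ such that, for all $t$ and all $h>0$,
\[
\vol\{\mu\in P_0:\kappa(t,\mu)<h\}\le Ch .
\]
(b) If $\bar\mu\in P_0$ and $\kappa(t,\bar\mu)>0$, there is a $C'$ such that, for all $h>0$ and all small $\delta$,
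\[
\vol\{\mu\in B_\delta(\bar\mu):\kappa(t,\mu)<h\}\le C'h\delta^n .
\]
\end{Lem}

\begin{proof}
Fix $t$ and omit it. The function $m(\mu)=\min_{|\xi|\le\varrho}\mu\cdot\Phi(\xi)$ is concave and Lipschitz on $P_1$, uniformly in $t$. So minus its Laplacian is a nonnegative measure $\nu$, with uniformly bounded mass on the concentric ball of radius $3\rho_0/2$. For $\mu\in P_0$ put
\[
\nu^*(\mu)=\sup_{0<\rho\le\rho_0/2}\rho^{-n}\nu(B_\rho(\mu)).
\]

Let $y_0=\Phi(\xi_0(\mu))$ and $\varphi(z)=m(\mu)+y_0\cdot z-m(\mu+z)$. This function is convex and nonnegative, and $\varphi(0)=0$. We bound it by a standard argument from the theory of convex functions \citep[cf.][Ch.~6]{evans1992}. Its mean over the sphere $|z|=\rho$ equals
\begin{equation}\label{eq:mean}
c_n\int_0^\rho s^{1-n}\nu(B_s(\mu))\,ds,
\end{equation}
which is at most $C\nu^*(\mu)\rho^2$. By convexity, $\varphi(z)$ is at most the mean of $\varphi$ over $B_{|z|}(z)\subset B_{2|z|}(0)$. Thus $\varphi(z)\le C\nu^*(\mu)|z|^2$ for $|z|\le\rho_0/4$.

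Let $|\xi-\xi_0|\le1$ and $y=\Phi(\xi)$. Since $(\mu+z)\cdot y\ge m(\mu+z)$,
\[
R_\mu(\xi)-m(\mu)\ge-z\cdot(y-y_0)-\varphi(z).
\]
If $\nu^*(\mu)<\infty$, take $z=-(y-y_0)/(2A)$ with $A=C_1(1+\nu^*(\mu))$. For a large enough fixed $C_1$ we have $|z|\le\rho_0/4$ and $\varphi(z)\le A|z|^2$, so
\[
R_\mu(\xi)-m(\mu)\ge|y-y_0|^2/(4A).
\]
Also, the quantities $d_i$ for the pair $\xi,\xi_0$ satisfy $\sum_i\mu_id_i\le R_\mu(\xi)-m(\mu)$, because $R_\mu\ge m(\mu)$ at the midpoint. Now (A3) gives
\[
\kappa(\mu)\ge\frac{c}{1+\nu^*(\mu)} .
\]
The Hardy--Littlewood inequality $\vol\{\nu^*>\lambda\}\le C/\lambda$ proves (a) for small $h$. For other $h$ it is trivial.

For (b), form $\varphi$ at $\bar\mu$. The convex functions $\Phi_i$ are Lipschitz on $|\xi|\le\varrho$, so on that ball
\[
(\bar\mu+z)\cdot\Phi(\xi)\ge m(\bar\mu)+z\cdot y_0+c\kappa(\bar\mu)|\xi-\xi_0|^2-C|z||\xi-\xi_0| .
\]
Minimizing gives $\varphi(z)\le C'|z|^2$. By \eqref{eq:mean}, $\nu(B_\rho(\bar\mu))\le C'\rho^n$ for small $\rho$. Hence for $\mu\in B_\delta(\bar\mu)$, the radii $\rho\ge\delta$ contribute at most a constant to $\nu^*(\mu)$. Smaller radii involve only the restriction of $\nu$ to $B_{2\delta}(\bar\mu)$, which has mass at most $C'\delta^n$. Apply the Hardy--Littlewood inequality to this restriction.
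\end{proof}

\subsection{The singular instants of a gait}

We use the following properties of tame objects \citep{dries1996,dries1998}. Anything defined from them by a first-order formula is tame, so $m$, $\xi_0$ and $\kappa$ are tame. A tame function of one variable is piecewise monotone. A tame set has null boundary, and a tame function is $C^2$ near almost every point.

By $C^2$ cell decomposition, $P_0$ is covered up to a null set by finitely many open sets $U$, over each of which there are tame $C^2$ functions
\[
s_{j-1}=\tau_0<\tau_1(\mu)<\dots<\tau_l=s_j
\]
with the following properties. The functions $m,\xi_0,\kappa$ are $C^2$ on each graph $t=\tau_k(\mu)$ and on each open \emph{band} between consecutive graphs. On each band, $\kappa$ is either everywhere positive or identically zero. In class (D) we also arrange that $Z$ and $\dim W$ are constant on each band. Near almost every $\mu$, each $\tau_k$ is either constant or has nonzero gradient.

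We need one more fact. \emph{Let $f$ be a bounded tame function on a band, and let $\tau$ be one of its two bounding functions. For almost every $\mu$, $f(t,\mu')$ has a limit as $(t,\mu')\to(\tau(\mu),\mu)$ within the band.} Indeed, the one-sided limit $f^*(\mu')$ in $t$ exists for each $\mu'$ and is tame, so it is $C^2$ near almost every point. For positive integers $i,k$, let $U_{ik}$ be the set of $\mu'$ such that $|f(t,\mu')-f^*(\mu')|\le1/i$ at all points of the band with $|t-\tau(\mu')|<1/k$. For each $i$, these tame sets cover $U$. Almost every $\mu$ lies on none of their boundaries, and so is interior to some $U_{ik}$ for each $i$. This proves the fact. We apply it to $\xi_0$ and $\kappa$, and call the resulting limits \emph{joint limits}.

\begin{Prop}\label{prop:structure}
Assume (A1)--(A3). For almost every $\mu$ there is a finite set $E$, containing the switching times and the ties, with the following properties.
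\begin{enumerate}
\item[(i)] Off $E$, $\xi_0$ is $C^2$ and $\kappa(t)\ge c\dist(t,E)$. The derivative $\dot\xi_0$ is integrable.
\item[(ii)] On each closed piece, $\kappa$ is bounded below by a positive constant at and near the endpoints.
\item[(iii)] Let $t_*$ be a tie. There are $C^1$ curves $\hat\mu(t)$ and $\xi_\pm(t)$ near $t_*$, with $\hat\mu(t_*)=\mu$ and $\xi_\pm(t_*)=\xi_0(t_*^\pm)$, such that both $\xi_\pm(t)$ minimize $R_{\hat\mu(t)}(t,\cdot)$. The set $K(t_*)$ is the segment joining $\xi_\pm(t_*)$, and $\Phi(t_*,\cdot)$ is affine on it. With $y_\pm=\Phi(t_*,\xi_\pm(t_*))$,
\[
\gamma:=\hat\mu'(t_*)\cdot(y_+-y_-)=\dot m_-(t_*)-\dot m_+(t_*)>0 .
\]
\item[(iv)] In class (D), $\kappa$ is bounded below by a positive constant near each point of $E$ that is not a tie.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $E$ consist of the numbers $\tau_k(\mu)$ from all pieces.

\emph{Proof of (i).} By Lemma~\ref{lem:weak}(a) the set $\{\kappa=0\}$ is null, so $\kappa>0$ on every band. In particular all ties lie in $E$. The components of $\xi_0(\cdot,\mu)$ are bounded and piecewise monotone, so $\dot\xi_0$ is integrable. Lemma~\ref{lem:weak}(a), Fubini's theorem and Fatou's lemma give
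\[
\liminf_{h\to0}\,h^{-1}\vol\{t:\kappa(t,\mu)<h\}<\infty
\]
for almost every $\mu$. At $t_*\in E$, the one-sided limits of $\kappa(t)/|t-t_*|$ exist in $[0,\infty]$. If one were zero, the displayed quantity would be infinite. Hence $\kappa\ge c\dist(\cdot,E)$.

\emph{Proof of (ii).} Fix a time $t_*$ independent of $\mu$. Lemma~\ref{lem:weak}(a) gives $\kappa(t_*,\mu)>0$ for almost every $\mu$. With Fatou's lemma it also gives
\[
\vol\{\mu:\lim_{t\to t_*^\pm}\kappa(t,\mu)<h\}\le Ch .
\]
So for almost every $\mu$, $\kappa$ is bounded below at and near $t_*$. This proves (ii). It also applies to the at most countably many values that the $\tau_k$ take on open sets where they are constant. In the rest of the proof we may therefore assume that $t_*=\tau(\mu)$ with $\nabla\tau(\mu)\ne0$.

\emph{Proof of (iii).} Choose a $C^1$ curve with $\hat\mu(t_*)=\mu$ and $\tau(\hat\mu(t))=t$. Let $\xi_\pm(t)$ be the one-sided limits of $\xi_0(\cdot,\hat\mu(t))$ at $t$. They are $C^1$ for almost every $\mu$, and they are minimizers because $K$ has closed graph.

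Let $m'(z)$ be the one-sided directional derivative of $m(t_*,\cdot)$ at $\mu$. If $z\cdot\nabla\tau<0$, then $(t_*,\mu+sz)$ lies in the band after $\tau$ for small $s>0$. Moreover
\[
z\cdot\Phi\big(t_*,\xi_0(t_*,\mu+sz)\big)\le\frac{m(t_*,\mu+sz)-m(t_*,\mu)}{s}\le z\cdot y_+ .
\]
The joint limit of $\xi_0$ gives $m'(z)=z\cdot y_+$. Likewise $m'(z)=z\cdot y_-$ if $z\cdot\nabla\tau>0$. Since $m'$ is continuous and concave, $y_+-y_-$ is a nonnegative multiple of $\nabla\tau$. The multiple is $\gamma$, because $\hat\mu'(t_*)\cdot\nabla\tau=1$.

If $\xi\in K(t_*)$, then $z\cdot\Phi(t_*,\xi)\ge m'(z)\ge\min(z\cdot y_-,z\cdot y_+)$ for all $z$. By separation, $\Phi(t_*,\xi)$ lies on the segment $[y_-,y_+]$. On $K(t_*)$ a positive combination of the convex functions $\Phi_i$ is constant, so each is affine there. Then (A3) shows that $\Phi$ is injective on $K(t_*)$. It follows that $K(t_*)$ is the segment joining $\xi_\pm(t_*)$. Since it is not a point, $y_+\ne y_-$, and so $\gamma>0$.

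Finally, $m(t,\mu)-m(t,\hat\mu(t))$ lies between
\[
(\mu-\hat\mu(t))\cdot\Phi(t,\xi_0(t,\mu))\quad\text{and}\quad(\mu-\hat\mu(t))\cdot\Phi(t,\xi_\pm(t)).
\]
As $t\to t_*^\pm$ it therefore equals $-(t-t_*)\hat\mu'(t_*)\cdot y_\pm+o(t-t_*)$. The function $m(t,\hat\mu(t))$ is $C^1$, since $m$ is $C^2$ on the graph of $\tau$. Thus $\dot m_\pm(t_*)$ exist and $\dot m_--\dot m_+=\gamma$.

\emph{Proof of (iv).} Suppose $K(t_*)$ is a point. We first show that $\kappa(t_*,\mu)>0$. Let $R'(\eta)\ge0$ be the directional derivative of $R_\mu(t_*,\cdot)$ at $\xi_0$. For $i\notin Z$ and any $u\ne0$ we have $|u|-u\cdot v_i/|v_i|\ge|\Pi_iu|^2/(2|u|)$. Taking $u=v_i+L_i\eta$ gives
\[
R_\mu(t_*,\xi_0+\eta)-m\ge R'(\eta)+c\sum_{i\notin Z}|\Pi_iL_i\eta|^2\qquad(|\eta|\le1).
\]
If the right side vanished at a unit vector $\eta$, every $\Phi_i$ would be affine on a short segment from $\xi_0$ in the direction $\eta$, and $R_\mu$ would be constant there. That contradicts uniqueness. By compactness and homogeneity, the right side is at least $c|\eta|^2$.

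Now suppose that one of the two joint limits of $\kappa$ at $(t_*,\mu)$ is zero. Then for each $h>0$ and all small $\delta$, we have $\kappa(t_*,\cdot)<h$ on the part of $B_\delta(\mu)$ on one side of the hypersurface $\{\tau=t_*\}$. This part has asymptotically half the volume of the ball. For small $h$ this contradicts Lemma~\ref{lem:weak}(b).
\end{proof}

\subsection{Response to a small wrench}

\begin{Lem}\label{lem:regular}
Assume (D) or (L). Let $\mu$ and $E$ be as above, and let $\bar t\notin E$. For $(t,f)$ near $(\bar t,0)$, the function $R_\mu(t,\cdot)-\langle f,\cdot\rangle$ has a unique minimizer $X(t,f)$. The map $X$ is $C^2$, and $\partial_fX(t,0)=\M(t)$.
\end{Lem}

\begin{proof}
In class (L), a change of $f$ is a linear change of $\mu$, and $\xi_0$ is the unique minimizer and is $C^2$ on each band.

In class (D), write $R_\mu=R_Z+R_S$, where $R_Z$ is the sum over $i\in Z$. Then $R_S$ is smooth near $(\bar t,\xi_0(\bar t))$, and its Hessian at $\xi_0$ is $\Hs$. The zero set of $R_Z(t,\cdot)$ is the affine space $Y(t)=\xi_0(t)+W(t)$.

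Multiply the coefficients $\mu_i$, $i\in Z$, by $1-\delta$. For small $\delta$ we remain in the same band, so the new minimizer at time $\bar t$ lies in $Y(\bar t)$. The old and new potentials agree on $Y(\bar t)$, so the new minimizer is $\xi_0(\bar t)$. This means that $R_\mu-m\ge\delta R_Z$ at time $\bar t$. Taking directional derivatives at $\xi_0(\bar t)$ and then using continuity, we obtain
\begin{equation}\label{eq:margin}
\sum_{i\in Z}\mu_i|L_i(t)\eta|+\langle\nabla R_S(t,\xi),\eta\rangle\ge c|\eta|\qquad\text{for all }\eta\perp W(t),
\end{equation}
whenever $(t,\xi)$ is near $(\bar t,\xi_0(\bar t))$.

Since $\kappa>0$, $\Hs$ is positive definite on $W$. The implicit function theorem gives a $C^2$ map $X(t,f)\in Y(t)$ such that $\nabla R_S(t,X)-f$ annihilates $W(t)$, and its derivative in $f$ at $0$ is \eqref{eq:mobility}. The point $X$ is the unique minimizer of $R_\mu-f$ on $Y(t)$. By \eqref{eq:margin}, the directional derivative of $R_\mu-f$ at $X$ along any $\eta$ is at least $(c-|f|)\dist(\eta,W)$. So for $|f|<c$ it is the unique minimizer on $\g$.
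\end{proof}

\section{Appendix B --- Reduction in the Perturbed Coulomb Regime}

Fix $\mu$ as in Prop.~\ref{prop:structure}, and write $R=R_\mu$ and $\|\eta\|^2=\langle\I(t)\eta,\eta\rangle$. Constants may now depend on $\mu$ and on a bound for the initial velocities, but not on $\eps$.

\subsection{A comparison inequality}

On each piece, \eqref{eq:motion} reads
\[
\eps\big(\I\dot\xi+\beta(t,\xi)\big)\in-\partial R(t,\xi),\qquad
\beta=\dot\I(\xi+a)+\I\dot a-\ad^*_\xi\I(\xi+a).
\]
The map $\partial R$ is upper semicontinuous with nonempty compact convex values, so local solutions exist \citep[Ch.~2]{aubin1984}. They are unique forward in time because $\partial R$ is monotone and $\beta$ is smooth.

By \eqref{eq:coercive}, $\langle F,\xi\rangle\ge1$ for $F\in\partial R(t,\xi)$ and $|\xi|\ge\varrho$. Hence on any fixed shell $\varrho'\le\|\xi\|\le\varrho'+1$ with $\varrho'$ large, we have $\frac\eps2\frac{d}{dt}\|\xi\|^2\le-1+C\eps<0$ for small $\eps$. At each switching time $\xi$ changes by a fixed affine map. Thus for small $\eps$ the solutions $\xi_\eps$ exist on $[0,T]$ and are uniformly bounded.

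Let $\zeta(t)$ be an absolutely continuous curve, and put $e=\xi_\eps-\zeta$. The subgradient inequality gives, almost everywhere,
\begin{equation}\label{eq:compare}
\frac\eps2\frac{d}{dt}\|e\|^2\le R(t,\zeta)-R(t,\xi_\eps)-\eps\big\langle\I\dot\zeta+\beta(t,\xi_\eps),e\big\rangle+C\eps\|e\|^2 .
\end{equation}
This is the usual estimate for convex gradient flows \citep{brezis1973}. We apply it to four different curves $\zeta$.

Put $w=\|\xi_\eps-\xi_0\|$, with one-sided values at points of $E$. Let $V(\delta)$ be the integral of $1+|\dot\xi_0|$ over the $\delta$-neighborhood of $E$, so that $V(\delta)\to0$ as $\delta\to0$.

\begin{Lem}\label{lem:track}
If $(t',t'')$ contains no point of $E$, then
\begin{equation}\label{eq:track}
\sup_{(t',t'')}w+\frac1\eps\int_{t'}^{t''}\kappa w\,dt+\frac1{\sqrt\eps}\int_{t'}^{t''}w\,dt
\le C\Big(w(t'^{\,+})+\int_{t'}^{t''}(1+|\dot\xi_0|)\,dt\Big),
\end{equation}
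with $C$ independent of the interval. Moreover $w=\bo(\eps)$ uniformly on compact sets disjoint from $E$, and $w(t_*^-)\to0$ at every positive $t_*\in E$.
\end{Lem}

\begin{proof}
Taking $\zeta=\xi_0$ in \eqref{eq:compare} and using \eqref{eq:growth}, we get
\begin{equation}\label{eq:w}
\eps\dot w\le-c\kappa w+C\eps(1+|\dot\xi_0|)
\end{equation}
almost everywhere. (On the set $\{w=0\}$ we have $\dot w=0$ almost everywhere.) Integration bounds the first two terms of \eqref{eq:track}. For the third, the times within $\sqrt\eps$ of $E$ have measure $\bo(\sqrt\eps)$, and there we use the bound on $\sup w$. At all other times $\kappa\ge c\sqrt\eps$ by Prop.~\ref{prop:structure}(i), and we use the bound on $\int\kappa w$.

On a neighborhood of a compact set disjoint from $E$, \eqref{eq:w} reads $\eps\dot w\le-cw+C\eps$. This gives $w=\bo(\eps)$ on the compact set. Applying \eqref{eq:track} on $(t_*-\delta,t_*)$ now gives $\limsup_{\eps\to0}w(t_*^-)\le CV(\delta)$ for every small $\delta$.
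\end{proof}

If $t_*\in E$ is neither a tie nor a switching time, then $\xi_\eps$ and $\xi_0$ are both continuous at $t_*$. So $w(t_*^+)\to0$ there as well.

To pass from velocities to displacements, note that $k=g_\eps g_0^{-1}$ satisfies $\dot k=k\Ad_{g_0}(\xi_\eps-\xi_0)$. Therefore
\begin{equation}\label{eq:group}
g_\eps(T)g_0(T)^{-1}=\exp\Big(\int_0^T\Ad_{g_0}(\xi_\eps-\xi_0)\,dt+\bo\big(\|w\|_{L^1}^2\big)\Big).
\end{equation}

\subsection{Passage through a tie}

\begin{proof}[Proof of Theorem~\ref{th:sqrt}]
Part (a) is contained in Prop.~\ref{prop:structure}.

\emph{Proof of (b).} Fix a tie $t_*$ with data $\Delta,\gamma,\theta$. On the window $t_*\le t\le t_*+\theta\sqrt\eps$, take
\[
\zeta(t)=\xi_-(t)+\frac{(t-t_*)^2}{\eps\theta^2}\big(\xi_+(t)-\xi_-(t)\big).
\]
By convexity $\zeta(t)$ minimizes $R_{\hat\mu(t)}(t,\cdot)$. With $D(t,\xi)=R_{\hat\mu(t)}(t,\xi)-m(t,\hat\mu(t))\ge0$, it follows that
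\[
R(t,\zeta)-R(t,\xi_\eps)=-D(t,\xi_\eps)+(\hat\mu(t)-\mu)\cdot\big(\Phi(t,\xi_\eps)-\Phi(t,\zeta)\big).
\]
Write $\I_*=\I(t_*)$. By the definition of $\theta$,
\[
\eps\I\dot\zeta=(t-t_*)\frac{\gamma\,\I_*\Delta}{\langle\I_*\Delta,\Delta\rangle}+\bo(\eps).
\]
Substituting into \eqref{eq:compare}, we obtain uniformly on the window
\begin{equation}\label{eq:window}
\frac\eps2\frac{d}{dt}\|e\|^2\le-D(t,\xi_\eps)+(t-t_*)\big(\Xi(\xi_\eps)-\Xi(\zeta)\big)+o(\sqrt\eps),
\end{equation}
where
\[
\Xi(\xi)=\hat\mu'(t_*)\cdot\Phi(t_*,\xi)-\gamma\frac{\langle\I_*\Delta,\xi\rangle}{\langle\I_*\Delta,\Delta\rangle}.
\]
By Prop.~\ref{prop:structure}(iii), $\Xi$ is affine on the segment $K(t_*)$ and takes the same value at its two ends. So $\Xi$ is constant on $K(t_*)$. Note also that $\dist(\zeta,K(t_*))=\bo(\sqrt\eps)$.

Given $\sigma>0$, choose an open neighborhood of $K(t_*)$ on which $\Xi$ varies by at most $\sigma$. When $\xi_\eps$ is in this neighborhood, the right side of \eqref{eq:window} is at most $(\sigma\theta+o(1))\sqrt\eps$. When $\xi_\eps$ is outside it, $D(t,\xi_\eps)$ is bounded below by a positive constant for small $\eps$, by continuity and compactness, and the right side is negative. Since $\sigma$ is arbitrary, the right side is bounded above by $o(\sqrt\eps)$ uniformly. Integrating over the window gives
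\[
\|e(t)\|^2\le\|e(t_*)\|^2+o(1).
\]
Finally $\|e(t_*)\|=w(t_*^-)\to0$ by Lemma~\ref{lem:track}. This proves (b).

\emph{Proof of (c).} We show that $\int w=o(\sqrt\eps)$ outside the windows. Fix a small $\delta$.
\begin{itemize}
\item Outside the $\delta$-neighborhood of $E$, $w=\bo(\eps)$.
\item On $(s_j,s_j+\delta)$, $\kappa$ is bounded below by Prop.~\ref{prop:structure}(ii), so $\int w=\bo(\eps)$ by \eqref{eq:track}.
\item The remaining intervals are $(t_*-\delta,t_*)$ for $t_*\in E$, $(t_*,t_*+\delta)$ for $t_*\in E$ neither a tie nor a switching time, and $(t_k+\theta_k\sqrt\eps,t_k+\delta)$ for ties. On each, $w\to0$ at the left end, in the last case by (b). So \eqref{eq:track} gives $\limsup\eps^{-1/2}\int w\le CV(\delta)$.
\end{itemize}
Letting $\delta\to0$ proves the claim. On the $k$th window, (b) gives
\[
(\xi_\eps-\xi_0)(t_k+\sqrt\eps s)\to-\big(1-s^2/\theta_k^2\big)\Delta_k
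\]
uniformly for $0<s\le\theta_k$. Since $\int_0^\theta(1-s^2/\theta^2)\,ds=\frac23\theta$, we obtain \eqref{eq:L1}. Since $g_0$ is continuous, \eqref{eq:group} gives \eqref{eq:disp}.
\end{proof}

\subsection{First-order terms}

\begin{proof}[Proof of Theorem~\ref{th:first}]
\emph{Proof of (a).} Work on a small interval around $\bar t\notin E$. Put
\[
f_0=-\big(\I\dot\xi_0+\beta(t,\xi_0)\big)=-\big(\dot p_0-\ad^*_{\xi_0}p_0\big),\qquad\zeta(t)=X(t,\eps f_0(t)).
\]
By Lemma~\ref{lem:regular}, $\zeta=\xi_0+\eps\xi_1+\bo(\eps^2)$ and $\dot\zeta=\dot\xi_0+\bo(\eps)$. By Lemma~\ref{lem:track}, $e=\xi_\eps-\zeta=\bo(\eps)$.

Near $f=0$, the convex conjugate $R^*(t,\cdot)$ has gradient $X(t,\cdot)$, which is Lipschitz with some constant $A>0$. Identify $\g$ with $\g^*$ by the inner product, and use $R(t,\xi_\eps)\ge\langle f,\xi_\eps\rangle-R^*(t,f)$ at $f=\eps f_0+e/A$. This gives
\[
R(t,\xi_\eps)\ge R(t,\zeta)+\eps\langle f_0,e\rangle+|e|^2/(2A).
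\]
Also $f_0+\I\dot\zeta+\beta(t,\xi_\eps)=\bo(\eps)$. So for small $\eps$, \eqref{eq:compare} yields
\[
\eps\frac{d}{dt}\|e\|\le-c\|e\|+C\eps^2 .
\]
Hence $e=\bo(\eps^2)$ on a smaller interval around $\bar t$, which proves \eqref{eq:first}.

\emph{Proof of (b).} With no ties, Prop.~\ref{prop:structure}(i), (ii) and (iv) give $\kappa\ge c$ throughout. By \eqref{eq:track}, $\int_0^Tw=\bo(\eps)$. By (a) and Fatou's lemma, $\xi_1$ is integrable.

Consider a switching time $s_j$ with $j<J$. By \eqref{eq:frozen} and \eqref{eq:growth}, $z_j(s)$ converges exponentially to $\xi_0(s_j^+)$. So $\Lambda_j$ is finite, and $z_j'$ is bounded. Fix $S>0$ and take $\zeta(t)=z_j((t-s_j)/\eps)$ on $[s_j,s_j+S\eps]$. By \eqref{eq:frozen},
\[
-\eps\langle\I(s_j^+)\dot\zeta,e\rangle\le R(s_j^+,\xi_\eps)-R(s_j^+,\zeta).
\]
Since $R$ and $\I$ are continuous on the piece, the right side of \eqref{eq:compare} is bounded above by $o(1)$ uniformly. Continuity of momentum and Lemma~\ref{lem:track} give $e(s_j^+)\to0$; for $j=0$ this holds by the definition of $z_0(0)$. Integration shows that $e\to0$ uniformly on the interval. Therefore
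\[
\frac1\eps\int_{s_j}^{s_j+S\eps}\Ad_{g_0}(\xi_\eps-\xi_0)\,dt\to\Ad_{g_0(s_j)}\int_0^S\big(z_j-\xi_0(s_j^+)\big)\,ds .
\]

On $(s_j+S\eps,s_j+\delta)$, \eqref{eq:track} gives $\limsup\eps^{-1}\int w\le C(\exp(-cS)+V(\delta))$. On the other one-sided $\delta$-neighborhoods of points of $E$, $w\to0$ at the left end, so $\limsup\eps^{-1}\int w\le CV(\delta)$. Elsewhere $(\xi_\eps-\xi_0)/\eps\to\xi_1$ uniformly by (a). Let $\eps\to0$, then $S\to\infty$ and $\delta\to0$, and apply \eqref{eq:group}.
\end{proof}

\section{Appendix C --- Ties of Planar Walkers}

\begin{proof}[Proof of Theorem~\ref{th:three}]
At a time satisfying (i), $m=0$ and the minimizer is unique for every $\mu$. At each of the finitely many exceptional times, it is unique for almost every $\mu$ by Lemma~\ref{lem:weak}(a). We show that at a time satisfying (ii), the coefficients giving a tie form a set of dimension at most $n-2$. The tame set of such pairs $(t,\mu)$ then has dimension at most $n-1$, so its projection to $P$ is null \citep[Ch.~4]{dries1998}.

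Fix such a time and number the vertices of the triangle $1,2,3$. Suppose that $K(t,\mu)$ contains a segment with midpoint $\xi$ and direction $\eta\ne0$. Regard $\eta$ as a rigid velocity field $\eta(x)$ on the plane, and evaluate the slip velocities $u_i$ at $\xi$. For each loaded foot the slip speed is affine along the segment. Hence either $\eta(x_i)=0$, or $u_i$ is a nonzero multiple of $\eta(x_i)$.

\emph{The center of $\eta$ lies on a conic.} Since the triangle is nondegenerate, there is a unique nonzero $\lambda\in\R^3$ with
\[
\eta(x)=\sum_{j=1}^3\lambda_j(x-x_j)^\perp .
\]
The point $[\lambda]$ of the projective plane gives the barycentric coordinates of the center of rotation, and translations correspond to the line $\sum\lambda_j=0$. Each loaded $u_i$ is orthogonal to $\sum_j\lambda_j(x_i-x_j)$. Using $(x_i-x_j)\cdot(u_i-u_j)=\frac12\frac{d}{dt}|x_i-x_j|^2$, we get
\[
0=2\sum_{i,j=1}^3\lambda_i\lambda_j\,(x_i-x_j)\cdot u_i=\sum_{1\le i<j\le3}\lambda_i\lambda_j\frac{d}{dt}|x_i-x_j|^2=:Q(\lambda).
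\]
The circumcircle of the triangle has the equation $\sum_{i<j}\lambda_i\lambda_j|x_i-x_j|^2=0$. Because some angle is changing, $Q$ is not a multiple of this form, and in particular $Q\ne0$. Also $Q$ is not divisible by $\sum\lambda_j$, since the other factor would vanish at all three basis vectors. So the conic $Q=0$ has dimension at most one, and it meets the circumcircle and the line of translations in finitely many points.

\emph{The center determines the slip directions.} If a loaded foot $j$ is at the center, then $(x_i-x_j)\cdot u_i=0$ for every loaded $i$, and hence
\[
(x_i-x_j)\cdot u_j=-\tfrac12\tfrac{d}{dt}|x_i-x_j|^2 .
\]
These equations determine $u_j$, and $u_j\ne0$ by (ii). Thus every loaded foot slips at $\xi$, and $[\lambda]$ determines all slip directions up to finitely many choices of sign.

\emph{Force balance constrains the coefficients.} With the slip directions fixed, force and torque balance is the linear equation $\sum_i\mu_iN_iF_i=0$. Here the sum is over loaded feet, and $F_i$ is the wrench of a unit force through $x_i$ in the direction $u_i$. The equation has rank at least two, since the lines of $F_1,F_2,F_3$ do not all coincide. It has rank three unless these lines are concurrent or parallel.

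Suppose $\eta$ is a rotation about a point $x_*$ off the circumcircle. The three lines are perpendicular to the vectors $x_i-x_*$, so they are not all parallel. If they met at a point $x'$, the three vertices would lie on the circle with diameter $x_*x'$, which would put $x_*$ on the circumcircle. So the rank is three.

Thus finitely many points of the conic each contribute a set of coefficients of dimension at most $n-2$, and each remaining point contributes one of dimension at most $n-3$. The union has dimension at most $n-2$.
\end{proof}

\end{document}
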